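# A Sharp Threshold for Exact Camera Location Recovery by Least Unsquared Deviations on Geometric View Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Least Unsquared Deviations (LUD) program exactly recovers camera locations if only nearby cameras are matched. The $n$ cameras are sampled from a positive Lipschitz density on a bounded smooth domain in $\mathbb R^3$. The matching radius $r$ is small, and the mean degree is at least a large multiple of $\log n$. Each direction is either correct or, independently, a uniform outlier, and the outlier rate is a Lipschitz function of position with values in $(0,1)$. We define a deterministic load factor $\Lambda$ and prove that, with high probability, LUD is exact if $\Lambda<1$ and is not exact if $\Lambda>1$. For a constant rate, the transition occurs at a universal value $q^*\approx0.63$, whatever the domain and the density. When $\Lambda<1$, a further fraction of order $1/\log(1/r)$ of the directions at each camera may be corrupted adversarially. No fixed adversarial fraction is tolerated as $r\to0$.

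## 1 Introduction

A global Structure from Motion pipeline first orients the cameras and then places them in space. For the second step it is given a view graph $G([n],E)$. Each edge $ij$ carries a unit vector $\gamma_{ij}=-\gamma_{ji}$ that should point from camera $j$ to camera $i$, and many of these vectors are outliers. The LUD program of Özyeşil and Singer [12] estimates the locations by solving

$$\min_{\{t_i\},\{\alpha_{ij}\}}\ \sum_{ij\in E}|t_i-t_j-\alpha_{ij}\gamma_{ij}|\quad\text{subject to}\quad\alpha_{ij}\ge1,\quad\sum_it_i=0.\tag{1}$$

Lerman, Shi and Zhang [9] proved that LUD is exact on Erdős–Rényi graphs with a vanishing fraction of outliers. In a large scene, however, only nearby images overlap. The view graph then has a large diameter and poor expansion, so the scale can drift across the scene. This paper finds the boundary between exact recovery and failure in the following model of such graphs.

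**The geometric model:** Let $\Omega\subset\mathbb R^3$ be a bounded connected open set with smooth boundary. Let $\rho:\overline\Omega\to(0,\infty)$ be a Lipschitz probability density, and let $q:\overline\Omega\to(0,1)$ be Lipschitz. The locations $x_1,\dots,x_n$, $n\ge2$, are i.i.d. with density $\rho$. Each pair with $|x_i-x_j|\le r$ is independently an edge with probability $p\in(0,1]$. Each edge is independently *bad* with probability $(q(x_i)+q(x_j))/2$, and is *good* otherwise. A good edge carries $\gamma_{ij}=(x_i-x_j)/|x_i-x_j|$, and a bad edge carries an independent uniform unit vector. Degrees are of order
$$D=npr^3.$$

**The exact recovery problem:** We say that *LUD is exact* if (1) has a solution and every solution has the form $t_i=ax_i+b$ with $a>0$. We say that *LUD fails* if no solution has this form with $a\in\mathbb R$. The problem is to decide from $\Omega$, $\rho$ and $q$ which of the two occurs.

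### 1.1 Previous Works

The earlier guarantees in $\mathbb R^3$ concern Gaussian locations, the graph $G(n,p)$, and at most $\epsilon_bn$ corrupted edges at each vertex. Hand, Lee and Voroninski [6] proved exact recovery by ShapeFit for $\epsilon_b=O(p^5/\log^3n)$. Lerman, Shi and Zhang [9] proved it for LUD when $\epsilon_b=O(p^{7/3}/\log^{9/2}n)$. Li, Shi and Lerman [10] reached $\epsilon_b=O(p/\sqrt{\log n})$ by reweighting triangles. These are sufficient conditions. They need degrees of order at least $\sqrt{n\log n}$, and the corrupted fraction $\epsilon_b/p$ tends to zero. Experiments, on the other hand, show exact recovery with a substantial fraction of random outliers [5].

Wang and Singer [17] allow a constant rate of random outliers on Erdős–Rényi graphs in the different problem of rotation synchronization. Chen, Wang and Shi [2] repair directions on random geometric graphs, even at corruption rates close to one. Their method also uses keypoint correspondences, and it needs the true direction to be among the candidates on every edge. Continuum limits of $\ell_1$ energies on geometric graphs were studied in [4]. Such limits give convergence of minimizers, which does not decide exactness.

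We know of no earlier theorem on exact recovery from corrupted directions by LUD or ShapeFit on geometric graphs, and of no sharp threshold for either program.

### 1.2 This Work

The answer has a mechanical description. Consider the configuration $t_i=cx_i/r$. On average, bad edges pull their endpoints together. Good edges of length less than one push their endpoints apart. Longer good edges can resist with any transverse force of size at most one. LUD is exact when the long edges can carry the load created by the others.

For $a\ge0$, a unit vector $e$ and a uniform unit vector $\gamma$, let
$$g(a)=\frac d{da}\,\mathbb E\operatorname{dist}\big(ae,\{\alpha\gamma:\alpha\ge1\}\big).$$
This function is continuous and strictly increasing, and $g(a)=2a/3$ on $[0,1]$ (see Section 6). The mean tension of an edge of true length $rs$ near $x$, and the resulting isotropic stress, are
$$\psi_c(x,s)=q(x)g(cs)-(1-q(x))\mathbf 1\{cs<1\},\qquad \Pi_c(x)=\frac{\rho(x)^2}3\int_{|z|\le1}\psi_c(x,|z|)\,|z|\,dz.$$
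The function $c\mapsto\int_\Omega\Pi_c$ is continuous and strictly increasing, and it changes sign. Let $c_0>0$ be its zero.

Write $P_z^\perp$ for the projection onto $z^\perp$, and let $Z_\lambda=\{z:\lambda<|z|\le1\}$. For $x\in\partial\Omega$ and $h>0$ define
$$F_x(h)=\int_{|z|\le1,\ z_3<h}\psi_{c_0}(x,|z|)\frac{z_3}{|z|}\,dz=-\pi\int_0^1\psi_{c_0}(x,s)(s^2-h^2)_+\,ds,$$
$$k_\lambda(t)=\int_{Z_\lambda\cap\{z_3=t\}}|P_z^\perp e_3|\,dz_1dz_2=2\pi\int_{\min(\lambda,1)}^1\sqrt{(s^2-t^2)_+}\,ds.$$
Thus $F_x(h)$ is the mean outward force on a camera at depth $rh$. Consider the two families of inequalities

$$\Big|\int_\Omega\Pi_{c_0}\operatorname{div}\varphi\Big|\le\theta\int_\Omega\rho^2(1-q)\int_{Z_\lambda}|P_z^\perp\nabla\varphi(x)z|\,dz\,dx\qquad\text{for all }\varphi\in C^\infty(\overline\Omega;\mathbb R^3),\tag{2}$$

$$\Big|\int_0^\infty F_xf\Big|\le\theta\,\frac{1-q(x)}2\int_0^\infty\!\!\int_0^\infty k_\lambda(h-h')|f(h)-f(h')|\,dh\,dh'\qquad\text{for all }x\in\partial\Omega,\ f\in L^1(0,\infty).\tag{3}$$

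For $\lambda=1/c_0$, let $\Lambda_{\rm vol}$ and $\Lambda_{\rm surf}$ be the smallest $\theta\ge0$ in (2) and (3) respectively, or $\infty$ if there is none. The **load factor** is $\Lambda=\max(\Lambda_{\rm vol},\Lambda_{\rm surf})$. The first term measures macroscopic deformations of the scene. The second measures the detachment of a boundary layer whose thickness is of order $r$.

**Theorem 1.** *Fix $\Omega,\rho,q$ with $\Lambda\ne1$. There are $r_0,C_0,\kappa_0>0$, depending only on these data, such that if $r\le r_0$ and $D\ge C_0\log n$, then the following holds with probability at least $1-n^{-4}$.*

*(a) If $\Lambda<1$, then LUD is exact. It remains exact after any change of the directions on any set of edges of maximal degree at most $\kappa_0D/\log(1/r)$.*

*(b) If $\Lambda>1$, then LUD fails.*

The degree $\log n$ has the order of the connectivity threshold [13]. For a constant outlier rate, the criterion does not depend on the scene.

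**Theorem 2.** *There is an absolute constant $q^*$, with $0.627<q^*<0.635$, such that for all $\Omega$, $\rho$ and constant $q$, we have $\Lambda<1$ if $q<q^*$ and $\Lambda>1$ if $q>q^*$. Moreover, given $\Omega$, $\rho$ and a constant rate below $q^*$, we have $\Lambda<1$ for every rate that is close enough to it in Lipschitz norm.*

Closeness in the uniform norm is not enough.

**Theorem 3.** *For all $\Omega$, $\rho$, $q_0\in(0,1)$ and $\epsilon>0$, there is a Lipschitz rate $q$ with $\sup|q-q_0|\le\epsilon$ and $\Lambda>1$.*

Take $q_0=\epsilon$ and apply Theorem 1(b) and Chernoff's bound. For small $r$ and large $D/\log n$, LUD then fails with high probability, although at most a fraction $3\epsilon$ of the edges at each camera is bad. So LUD tolerates 62% of evenly spread outliers, but no fixed fraction of adversarial ones. Coupling the rates $q$ and $q_0<q^*$ also shows that $\kappa_0/\log(1/r)$ in Theorem 1(a) cannot be replaced by a constant.

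These thresholds belong to LUD and are not information-theoretic. We do not treat the case $\Lambda=1$ or noise on the good edges. We also do not determine the size of the error when LUD fails, or the exact order at which the adversarial tolerance vanishes.

## 2 Proof of Theorem 1

Section 2.1 reformulates LUD in terms of stresses. Section 2.2 states that, under a local rigidity condition, the long good edges dominate any nearly balanced stress. Section 2.3 provides such a stress when $\Lambda<1$. Section 2.4 concludes the proof, and Section 2.5 separates the new arguments from the borrowed ones. The details are in Sections 3–5 and Appendix A. Theorems 2 and 3 are proved in Section 6 and Appendix B.

We use the following conventions. Constants $C$ may depend on $\Omega,\rho,q$ and on parameters fixed earlier, but never on $n,p,r$. An event holds *with high probability* (w.h.p.) if, for each prescribed $k$, it has probability at least $1-n^{-k}$ once $r$ is small and $D/\log n$ is large. We may therefore intersect polynomially many such events.

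We set $m=nr^3$ and $\hat z=z/|z|$. A *homothety* is a map $x\mapsto ax+b$ with $a\in\mathbb R$. The Frobenius product is denoted by a colon, and
$$\nabla^\circ\varphi=\nabla\varphi-\tfrac13(\operatorname{div}\varphi)I,\qquad\|\varphi\|_*=\int_\Omega\big(|\varphi|+|\nabla^\circ\varphi|\big).$$
Let $d$ be the signed distance to $\partial\Omega$, positive inside, and let $\nu=\nabla d$ near $\partial\Omega$. Fix a smooth compactly supported field $\mathbf n$ with $|\mathbf n|\le4$ and $\mathbf n=4\nu$ near $\partial\Omega$.

### 2.1 Reformulation of the Problem

As in [9], we eliminate the variables $\alpha_{ij}$. LUD then minimizes
$$\Phi(t)=\sum_{ij\in E}f_{ij}(t_i-t_j),\qquad f_{ij}(w)=\operatorname{dist}\big(w,\{\alpha\gamma_{ij}:\alpha\ge1\}\big).$$
Each $f_{ij}$ is convex and 1-Lipschitz. Since $\Phi$ is translation invariant, we ignore the centering constraint. Put $z_{ij}=(x_i-x_j)/r$. An *oracle scale* is a minimizer $c^*\in\mathbb R$ of $c\mapsto\sum_{ij\in E}f_{ij}(cz_{ij})$.

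A *stress* is a family of vectors $\sigma_{ij}=-\sigma_{ji}$ that vanishes off $E$. Let $E_\lambda$ be the set of good edges with $|z_{ij}|>\lambda$. For $u=(u_1,\dots,u_n)\in(\mathbb R^3)^n$ define
$$L_\sigma(u)=\sum_{ij\in E}\langle\sigma_{ij},u_i-u_j\rangle,\qquad\eta_{ij}(u)=|P_{z_{ij}}^\perp(u_i-u_j)|,\qquad N(u)=\sum_{ij\in E_\lambda}\eta_{ij}(u).$$

For $c>0$ we define a stress $s(c)$ from the data before any adversarial change. On good edges, $s_{ij}(c)=-\hat z_{ij}\mathbf 1\{c|z_{ij}|<1\}$. On bad edges, $s_{ij}(c)=\nabla f_{ij}(cz_{ij})$, which almost surely exists for all $c$. In both cases $s_{ij}(c)\in\partial f_{ij}(cz_{ij})$. By rotational symmetry,
$$\mathbb E\big[s_{ij}(c)\mid x_i,x_j,\ ij\in E\big]=\tfrac12\big(\psi_c(x_i,|z_{ij}|)+\psi_c(x_j,|z_{ij}|)\big)\hat z_{ij}.\tag{4}$$
On a good edge with $c|z_{ij}|<1$, $f_{ij}$ is differentiable at $cz_{ij}$. On a good edge with $c|z_{ij}|>1$,
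$$f_{ij}(cz_{ij}+w)-f_{ij}(cz_{ij})\ge|P_{z_{ij}}^\perp w|,\quad\text{with equality for small }w.\tag{5}$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $X_{ij}$ be a deterministic function of $x_i$, $x_j$ and the type and direction of the edge $ij$. Assume that $|X_{ij}|\le C$ and that $X_{ij}=0$ off $E$.*

*(i) For each fixed $\delta>0$, w.h.p. $\big|\sum_jX_{ij}-\mathbb E[\sum_jX_{ij}\mid x_i]\big|\le\delta D$ for all $i$.*

*(ii) Suppose that $X_{ij}=0$ unless $x_i$ and $x_j$ lie in a given set of volume at most $v$, where $v\ge r^3$. Then w.h.p. $\sum_{i\ne j}X_{ij}$ is within $nD\sqrt{vr^3}$ of its mean.*

**Lemma 2.** *Let $0<w<c_0/2$ and $\Gamma=n^{-10}\mathbb Z$. There is $\kappa>0$ such that, for small $r$ and large $D/\log n$, the following hold with probability at least $1-n^{-5}$.*

*(i) After any change of the directions on a set of maximal degree at most $\kappa D$, oracle scales exist, and all of them lie within $w/2$ of $c_0$.*

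*(ii) Let $c^*\ge c_0/2$ and let $c$ be a nearest point of $\Gamma$. At most one edge has $1/|z_{ij}|$ in the closed interval between $c$ and $c^*$. All other edges satisfy $|s_{ij}(c^*)-s_{ij}(c)|\le n^{-2}$.*

### 2.2 Dominance under the Local Rigidity Condition

**Definition 2.1 (Local Rigidity Condition).** The data are *locally rigid* with parameters $\lambda$ and $C_1$ if the following hold.

1. Every ball of radius $r$ contains at most $C_1m$ cameras. Every ball of radius $r/4$ centered in $\overline\Omega$ contains at least $m/C_1$ cameras. All degrees are at most $C_1D$.
2. For every $y\in\overline\Omega$ and every $u$, there is a homothety $T_y$ such that
$$\sum_{x_i\in B(y,5r)}|u_i-T_y(x_i)|\le\frac{C_1}DN_y(u),\qquad\text{where }N_y(u)=\sum_{ij\in E_\lambda:\ x_i,x_j\in B(y,C_1r)}\eta_{ij}(u).$$

**Definition 2.2 (Balanced Stress).** Let $\epsilon,\delta>0$ and $A\ge1$. A stress with $|\sigma_{ij}|\le2$ is *$(\epsilon,\delta,A)$-balanced* if there is a measurable $\Sigma:\Omega\to\mathbb R^{3\times3}$, with $|\Sigma|\le A$, such that
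$$\Big|\int_\Omega\Sigma:\nabla\varphi\Big|\le\epsilon\|\varphi\|_*\quad\text{for all }\varphi\in C^\infty(\overline\Omega;\mathbb R^3),\tag{6}$$
$$\Big|\sum_j\sigma_{ij}\Big|\le\delta D\quad\text{for all }i,\tag{7}$$
$$\Big|\frac1{nD}\sum_{x_i\in Q}\sum_j\sigma_{ij}\otimes z_{ij}-\int_{Q\cap\Omega}\Sigma\Big|\le Ar\ell^2.\tag{8}$$
In (8), $Q$ ranges over the half-open cubes of the grids $\ell\mathbb Z^3$ with $\ell=2^kr\le1$, $k=0,1,\dots$

The following deterministic theorem is proved in Section 3.

**Theorem 4.** *There are $\ell_0=\ell_0(\Omega)\in(0,1]$ and $C_2=C_2(\Omega,C_1)$ with the following property. Let the data be locally rigid and let $r\le\ell_0/16$. Every $u$ can be normalized, by replacing $u_i$ with $u_i-T(x_i)$ for a homothety $T$, so that:*

*(a) If $N(u)=0$, then $u=0$.*

*(b) For all edge weights $w_{ij}\ge0$ with $\max_i\sum_jw_{ij}\le\Delta$,*
$$\sum_{ij\in E}w_{ij}|u_i-u_j|\le C_2\frac\Delta D\log(1/r)\,N(u).$$

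*(c) For every $(\epsilon,\delta,A)$-balanced stress $\sigma$ and every $K\in[16,\ell_0/r]$,*
$$|L_\sigma(u)|\le C_2\big(\epsilon+\delta K+AK^{-1/2}\big)N(u).$$

Its hypothesis is verified in Section 4.

**Theorem 5.** *For each $\lambda\in(0,1)$ there is $C_1$ such that the data of the geometric model are locally rigid w.h.p.*

### 2.3 Existence of a Balanced Stress

The next theorem is proved in Section 5. It is essential that $A$ does not depend on $\delta$.

**Theorem 6.** *Assume $\Lambda<1$. There are $\lambda\in(1/c_0,1)$ and $\theta<1$ such that for every $\epsilon>0$ there is $A\ge1$ with the following property. For every $\delta>0$ there is $w>0$ such that w.h.p. some stress $\tau$, supported on $E_\lambda$, satisfies:*

- *$\tau_{ij}\perp z_{ij}$ and $|\tau_{ij}|\le\theta$;*
- *$s(c)+\tau$ is $(\epsilon,\delta,A)$-balanced for all $c\in\Gamma$ with $|c-c_0|\le w$.*

### 2.4 Conclusion of Theorem 1

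**Proof of (a).** We choose the parameters in the following order.

1. Take $\lambda,\theta$ from Theorem 6, $C_1$ from Theorem 5 and $C_2$ from Theorem 4.
2. Set $\epsilon=(1-\theta)/(8C_2)$, which determines $A$.
3. Choose $K\ge16$ with $AK^{-1/2}\le\epsilon$, and set $\delta=\epsilon/K$.
4. Take $w$ from Theorem 6, and decrease it so that $w<c_0/2$ and $(c_0-w)\lambda>1$.

We work on the intersection of the events of Theorems 5 and 6 and Lemma 2.

Let the directions be changed on a set $E_a$ of maximal degree $\Delta\le\kappa_0D/\log(1/r)$, where $\kappa_0\le\kappa$. Below, $\Phi$ and $f_{ij}$ refer to the changed data. Let $c^*$ be an oracle scale and let $c$ be a nearest point of $\Gamma$.

By optimality of $c^*$, there are $\tilde s_{ij}\in\partial f_{ij}(c^*z_{ij})$ with $\sum_{ij\in E}\langle\tilde s_{ij},z_{ij}\rangle=0$. On an unchanged good edge, $f_{ij}$ is invariant under rotations about $z_{ij}$, so we may replace $\tilde s_{ij}$ by its component along $z_{ij}$. Then $\tilde s=s(c^*)$ outside $E_a$ and the exceptional edge of Lemma 2(ii). Convexity and (5) give, for every $u$,
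$$\Phi(c^*x/r+u)-\Phi(c^*x/r)\ge L_{\tilde s}(u)+\sum_{ij\in E_\lambda\setminus E_a}\eta_{ij}(u).\tag{9}$$

The right side does not change when a homothety is subtracted from $u$. To bound it, we may therefore normalize $u$ as in Theorem 4. Since $L_\tau(u)\le\theta N(u)$, it is at least
$$(1-\theta)N(u)+L_{s(c)+\tau}(u)-\sum_{ij\in E}w_{ij}|u_i-u_j|,\qquad w_{ij}=|\tilde s_{ij}-s_{ij}(c)|+\mathbf 1\{ij\in E_a\}.$$
The weights at each vertex sum to at most $3\Delta+3$. As $\log(1/r)\le\log n$, we have $(3\Delta+3)\log(1/r)/D\le\epsilon$ when $\kappa_0$ is small and $C_0$ is large. By Theorem 4(b,c), the right side of (9) is at least
$$(1-\theta-4C_2\epsilon)N(u)=\tfrac12(1-\theta)N(u).$$
Thus $c^*x/r$ is a minimizer. By Theorem 4(a), every minimizer has the form $ax_i+b$. Then $ra$ is an oracle scale, and so $a>0$.

**Proof of (b).** If $ax_i+b$ is a solution, then $c^*=ra$ is an oracle scale. By Lemma 2, it lies within $w/2$ of $c_0$, where $w$ is as small as we wish. Let $c$ be a nearest point of $\Gamma$. If $|u_i-u_j|\le C$ on edges, then by (5) and Lemma 2(ii) the one-sided derivative of $\Phi$ at $c^*x/r$ in the direction $u$ is
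$$\sum_{ij\in E}X_{ij}(c)+O(1),\qquad X_{ij}(c)=\langle s_{ij}(c),u_i-u_j\rangle+\mathbf 1\{ij\in E_{1/c}\}\,\eta_{ij}(u).\tag{10}$$
It suffices to make (10) negative for all $c\in\Gamma$ with $|c-c_0|\le w$. Here $o(1)$ refers to $r,w\to0$.

*Case 1: $\Lambda_{\rm vol}>1$.* Take $\varphi$ that violates (2) for $\theta=1$ and $\lambda=1/c_0$. Choose its sign so that $\int\Pi_{c_0}\operatorname{div}\varphi<0$, and let $u_i=\varphi(x_i)/r$. By (4) and Taylor's formula, the sum in (10) has mean
$$\frac{nD}2\Big(\int_\Omega\Pi_{c_0}\operatorname{div}\varphi+\int_\Omega\rho^2(1-q)\int_{Z_{1/c_0}}|P_z^\perp\nabla\varphi\,z|\,dz\,dx+o(1)\Big)\le-\frac{nD}C.$$
By Lemma 1(ii), it is w.h.p. within $CnDr^{3/2}$ of this mean.

*Case 2: $\Lambda_{\rm surf}>1$.* Both sides of (3) are continuous in $L^1$. Hence there is $f\in C_c^\infty(0,\infty)$ such that
$$R(x):=\int F_xf+\frac{1-q(x)}2\iint k_{1/c_0}(h-h')|f(h)-f(h')|<0$$
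on a nonempty open part of $\partial\Omega$. Choose a smooth $\chi\ge0$ with $\int_{\partial\Omega}\chi\rho^2R<0$. Let $u_i=\varphi(x_i)$, where $\varphi=\chi f(d/r)\nu$.

If $d(x)=rh$ with $h$ bounded, and $y=x-rz$, then $d(y)/r=h-\langle z,\nu(x)\rangle+O(r)$. Therefore
$$\varphi(x)-\varphi(y)=\chi(x)\big(f(h)-f(h-\langle z,\nu(x)\rangle)\big)\nu(x)+O(r).$$
Integrate in normal coordinates. In the part that is linear in $f$, the substitution $(h,z)\mapsto(h-z_3,-z)$ shows that the two terms contribute equally. The sum in (10) thus has mean
$$nDr\Big(\int_{\partial\Omega}\chi\rho^2R+o(1)\Big)\le-\frac{nDr}C.$$
Only a layer of volume $O(r)$ contributes, so by Lemma 1(ii) the deviation is w.h.p. at most $CnDr^2$.

Since $nDr\ge r^{-2}$, the quantity (10) is negative in both cases. ∎

### 2.5 Novelties of This Paper

**Cancellation:** The oracle scale and the role of the long good edges come from [9]. There, the remaining edges are bounded one at a time, which requires them to be rare. Near $q^*$ they make up more than 95% of the graph. We keep their signs and estimate only their net effect.

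**The limit problem:** The duality between (2) and bounded equilibrium stresses is that of limit analysis in plasticity [16]. What is new is its connection to LUD, the boundary criterion (3), and the joining of the two stress fields with an arbitrarily small loss.

**No logarithmic loss:** The long edges control only the trace-free part of the gradient of a perturbation. This does not control the full gradient in $L^1$ [7, 11], which is the reason for Theorem 3. Theorem 4(c) avoids the loss because the errors in (8) are summable over scales.

**Borrowed tools:** The smoothing in Section 3 follows the idea of Reshetnyak's integral representations [14]. The trace inequality used there is a special case of [1], and we include a short proof. Section 4 combines triangle comparisons, as in [6], with the symmetrization method used for $\ell_1$ embeddings [15].

## 3 Proof of Theorem 4

### 3.1 Preliminaries

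Let $\Omega^\ell=\{d\ge-\ell\}$ and $B_\ell(x)=B(x+\ell\mathbf n(x),\ell)$. Fix $\ell_0\le1$ small enough that $d$ is smooth on a neighborhood of $\{|d|\le\ell_0\}$ and
$$B_\ell(x)\subset\{d\ge\ell\}\cap B(x,5\ell)\qquad\text{for }\ell\le\ell_0,\ x\in\Omega^\ell.\tag{11}$$

**Lemma 3.** *There are linear maps $\varphi\mapsto\varphi_\ell$ from $C^\infty(\overline\Omega;\mathbb R^3)$ to $C^\infty(\Omega^\ell;\mathbb R^3)$, $0<\ell\le\ell_0$, which fix homotheties. They satisfy $\varphi_\ell\to\varphi$ on $\overline\Omega$ as $\ell\to0$, and $|\varphi_\ell|\le C\ell^{-3}\|\varphi\|_{L^1}$. With $M_\ell(x)=\ell^{-3}\int_{B_\ell(x)}|\nabla^\circ\varphi|$,*
$$|\partial_\ell\varphi_\ell|+|\nabla^\circ\varphi_\ell|+\ell|\nabla^2\varphi_\ell|+\ell|\partial_\ell\nabla\varphi_\ell|+\ell^2|\partial_\ell\nabla^2\varphi_\ell|\le CM_\ell.\tag{12}$$
*Moreover, for some homothety $T$,*
$$\|\varphi-\varphi_\ell\|_{L^1(\Omega)}\le C\ell\|\nabla^\circ\varphi\|_{L^1},\qquad\|\varphi_{\ell_0}-T\|_{C^2(\Omega^{\ell_0})}+\|\varphi-T\|_*\le C\|\nabla^\circ\varphi\|_{L^1}.\tag{13}$$

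*Proof.* Write $\partial_l\varphi_k=M_{kl}+a\delta_{kl}$, where $M=\nabla^\circ\varphi$ and $a=\frac13\operatorname{div}\varphi$. Applying $\partial_k$ and summing over $k$ gives $\partial_la=\frac12\sum_k\partial_kM_{kl}$. The function $T(x,w)=\varphi(w)+a(w)(x-w)$ therefore satisfies
$$\partial_{w_l}T(x,w)=M(w)e_l+\tfrac12\sum_k\partial_kM_{kl}(w)\,(x-w).\tag{14}$$
Fix a smooth probability density $\zeta$ with compact support in the open unit ball, and set
$$\Psi(x,y,\ell)=\int\zeta(\xi)\,T(x,y+\ell\xi)\,d\xi,\qquad\varphi_\ell(x)=\Psi(x,x+\ell\mathbf n(x),\ell).$$
These maps fix homotheties and converge as stated. One integration by parts gives the bound on $|\varphi_\ell|$.

By (14) and an integration by parts, each first derivative of $\Psi$ in $y$ or $\ell$ has the form
$$\ell^{-3}\int\mathcal K\Big(\frac{w-y}\ell,\frac{x-y}\ell\Big)M(w)\,dw.$$
Here $\mathcal K$ is a fixed smooth tensor whose support in the first variable lies in the unit ball. So for $|x-y|\le4\ell$, a derivative of $\Psi$ of order $j\le3$ that involves $y$ or $\ell$ is at most $C\ell^{-2-j}\int_{B(y,\ell)}|M|$. Also, $\nabla_x\Psi$ is a multiple of $I$ and $\nabla_x^2\Psi=0$. The chain rule gives (12).

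By (11), $\int_\Omega M_\ell\le C\|M\|_{L^1}$. Integrating $\partial_\ell\varphi_\ell$ gives the first part of (13). Choose $T$ so that $\varphi_{\ell_0}-T$ and its divergence vanish at one point. Integrating (12) along paths in $\Omega^{\ell_0}$ bounds the $C^2$ norm of this difference. The bound on $\|\varphi-T\|_*$ then follows from the first part. ∎

**Lemma 4.** *If $\Pi$ is a Lipschitz function, then $|\int_\Omega\Pi\operatorname{div}\varphi|\le C\|\Pi\|_{\rm Lip}\|\varphi\|_*$, where the Lipschitz norm includes the supremum norm.*

*Proof.* For orthonormal vectors $e,b$ we have $\partial_e\langle\varphi,b\rangle=\langle b,\nabla^\circ\varphi\,e\rangle$. The divergence theorem, applied to the field $|\langle\varphi,b\rangle|\langle e,\mathbf n\rangle e$, gives
$$\int_{\partial\Omega}|\langle\varphi,b\rangle|\langle e,\nu\rangle^2\le C\|\varphi\|_*.$$
Averaging over $(e,b)$ yields $\int_{\partial\Omega}|\varphi|\le C\|\varphi\|_*$. Now integrate $\Pi\operatorname{div}\varphi$ by parts. ∎

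### 3.2 Details of Proof

In this subsection constants depend only on $\Omega$ and $C_1$. Write $N=N(u)$ and $\mathcal N=N/(nDr)$.

**Interpolation.** Let $Y$ be a maximal $r$-separated subset of $\overline\Omega$. Take a smooth partition of unity $\{\chi_y\}_{y\in Y}$ on $\overline\Omega$, with $\chi_y$ supported in $B(y,2r)$ and $|\nabla\chi_y|\le C/r$. Put $U=\sum_y\chi_yT_y$ and $e_y=N_y(u)/(mD)$. By bounded overlap, $\sum_ye_y\le CN/(mD)$.

Let $y,y'\in Y$ with $|y-y'|\le3r$. The sum of $|T_y-T_{y'}|$ over the cameras in $B(y,2r)$ is at most $Cm(e_y+e_{y'})$. This ball contains two balls of radius $r/4$ whose centers lie in $\overline\Omega$ at distance $r$ from each other. Each of them holds at least $m/C_1$ cameras. So the homothety $T_y-T_{y'}$ has size at most $C(e_y+e_{y'})$ at two points that are at least $r/2$ apart, and hence on all of $B(y,2r)$.

On $B(y,r)\cap\overline\Omega$ we have $U-T_y=\sum_{y'}\chi_{y'}(T_{y'}-T_y)$, and thus
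$$|U-T_y|+r|\nabla^\circ U|\le C\sum_{|y'-y|\le3r}e_{y'}.$$
Summing over $y$ gives
$$\sum_i|u_i-U(x_i)|\le\frac{CN}D,\qquad\sum_{y\in Y}r^3\sup_{B(y,r)\cap\overline\Omega}|\nabla^\circ U|\le C\mathcal N.\tag{15}$$

We normalize $U$ and $u$ by subtracting the homothety given by (13) for $U$. Then (15) is unchanged, and $\|U_{\ell_0}\|_{C^2}+\|U\|_*\le C\mathcal N$. This proves (a).

For $r\le\ell\le\ell_0$, let $M_\ell^+(x)=\ell^{-3}\int_{\Omega\cap B(x,6\ell)}|\nabla^\circ U|$. It dominates the function $M_\ell$ of $U$ on $B(x,\ell)\cap\Omega^\ell$. A ball of radius $6\ell$ contains at most $Cn\ell^3$ cameras, so
$$\int_{\mathbb R^3}M_\ell^++\frac1n\sum_iM_\ell^+(x_i)\le C\mathcal N.\tag{16}$$
For $\ell<r$, the second part of (15) gives $\frac1n\sum_iM_\ell(x_i)\le C\mathcal N$. Integrating $\partial_\ell U_\ell$, we obtain
$$\sum_i|u_i-U_{Kr}(x_i)|\le\frac{CKN}D\qquad\text{for }1\le K\le\ell_0/r.\tag{17}$$

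**Proof of (b).** The weighted sum is at most
$$\Delta\sum_i\Big(|u_i-U_r(x_i)|+r\sup_{B(x_i,r)}|\nabla U_r|\Big).$$
By (12), the supremum is at most $C\mathcal N+C\int_r^{\ell_0}M_\ell^+(x_i)\,d\ell/\ell$. Now apply (16) and (17).

**Proof of (c).** Let $V=U_{Kr}$. Since $L_\sigma(u)=\sum_i\langle\sum_j\sigma_{ij},u_i\rangle$, (7) and (17) show that replacing $u_i$ by $V(x_i)$ changes $L_\sigma$ by at most $C\delta KN$.

Expand $V(x_j)$ about $x_i$. By (12) and (16), the Taylor remainders contribute at most $Cr^2D(Kr)^{-1}\sum_iM_{Kr}^+(x_i)\le CN/K$. Hence
$$L_\sigma(u)=\frac{nDr}2\int\nabla V:d\mu+O\big((\delta K+K^{-1})N\big),\tag{18}$$
where the matrix-valued measure $\mu$ has mass $\frac1{nD}\sum_j\sigma_{ij}\otimes z_{ij}$ at $x_i$.

By (6), (12) and (13), $|\int_\Omega\Sigma:\nabla V|\le\epsilon\|V\|_*\le C\epsilon\mathcal N$. It remains to integrate $\nabla V$ against $\mu'=\mu-\Sigma\mathbf 1_\Omega\,dx$. We use the decomposition
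$$\nabla V=\nabla U_{\ell_0}-\int_{Kr}^{\ell_0}G_\ell\,d\ell,\qquad G_\ell=\partial_\ell\nabla U_\ell.$$
Given $\ell$, take a grid of side $\ell'=2^kr\in[\frac12\sqrt{r\ell},\sqrt{r\ell}]$. Then $r\le\ell'\le\ell/4$, so the cubes that meet $\Omega$ lie in $\Omega^\ell$. On each such cube, $|\mu'(Q)|\le Ar\ell'^2$, and the total variation of $\mu'$ is at most $CA\ell'^3$. Comparing $G_\ell$ with a constant on each cube, and using (12) and (16), we get
$$\Big|\int G_\ell:d\mu'\Big|\le CA\sum_Q\Big(r\ell'^2\sup_Q|G_\ell|+\ell'^4\sup_Q|\nabla G_\ell|\Big)\le CA\Big(\frac r{\ell'}+\frac{\ell'}\ell\Big)\frac{\mathcal N}\ell\le CA\,r^{1/2}\ell^{-3/2}\mathcal N.$$
The integral over $\ell\ge Kr$ is at most $CAK^{-1/2}\mathcal N$. The same argument bounds the contribution of $\nabla U_{\ell_0}$ by $CAr^{1/2}\mathcal N\le CAK^{-1/2}\mathcal N$. Substitution in (18) proves (c). ∎

## 4 Proof of Theorem 5

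Property 1 of Definition 2.1 follows from Chernoff's bound and a union bound over the vertices and over an $r/8$-net of $\overline\Omega$. We turn to property 2.

Put $s_0=(1+\lambda)/2$ and $\delta_0=(1-\lambda)/10$. A *cell* is the set of cameras in a ball of radius $\delta_0r$ centered in $\overline\Omega$. Two cells are *linked* if their centers are at distance exactly $s_0r$. Given the locations, the pairs of cameras between linked cells belong to $E_\lambda$ independently, with probabilities $p_{ij}\in[p/C,p]$. We will use $O(n)$ cells with deterministic centers. W.h.p. each of them has between $m/C$ and $Cm$ cameras.

### 4.1 Three Linked Cells

Let $S_1,S_2,S_3$ be pairwise linked, and let $S$ be their union. In this subsection, sums over $ij$ run over pairs in different cells. We claim that w.h.p., for every $u$, there is a homothety $T$ with
$$\sum_{i\in S}|u_i-T(x_i)|\le\frac CD\sum_{ij}\xi_{ij}\eta_{ij}(u),\qquad\xi_{ij}=\mathbf 1\{ij\in E_\lambda\}.\tag{19}$$

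We first prove this with $p_{ij}$ in place of $\xi_{ij}$. For $(i,j,k)\in S_1\times S_2\times S_3$, let $\eta_{ijk}=\eta_{ij}+\eta_{jk}+\eta_{ki}$. On a nondegenerate triangle, $\eta_{ijk}$ vanishes only for homotheties. No line meets all three closed balls. By scaling and compactness, some homothety $T_{ijk}$ therefore matches $u$ at the three vertices with error at most $C\eta_{ijk}$. If two triangles share two vertices, their homotheties differ on $S$ by at most $C$ times the sum of their values of $\eta$.

Choose $(i,j,k)$ and $(i',j',k')$ independently and uniformly. Each triangle in the chain $ijk,\ i'jk,\ i'j'k,\ i'j'k'$ is uniformly distributed. So the expected error of $T_{ijk}$ at $i',j',k'$ is at most $C\,\mathbb E\eta_{ijk}\le Cm^{-2}\sum_{ij}\eta_{ij}$. For a suitable $T=T_{ijk}$, the vector $v_l=u_l-T(x_l)$, $l\in S$, thus satisfies
$$\sum_{ij}p_{ij}\eta_{ij}(v)\ge c_1D\|v\|_1.\tag{20}$$
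Here $c_1>0$ is a constant and $\|\cdot\|_1$ is the $\ell_1$ norm on $\mathbb R^{3|S|}$.

Let $b_{ij}^1,b_{ij}^2$ be an orthonormal basis of $z_{ij}^\perp$. For $a=1,2$ set
$$W_a=\sup_{\|v\|_1\le1}\sum_{ij}(p_{ij}-\xi_{ij})\,|\langle b_{ij}^a,v_i-v_j\rangle|.$$
We use the following form of the contraction principle [8, proof of Theorem 4.12]. For independent random signs $\varepsilon_e$, a bounded set of vectors $(y_e)$ and a convex increasing function $G$,
$$\mathbb E\,G\Big(\sup_y\sum_e\varepsilon_e|y_e|\Big)\le\mathbb E\,G\Big(\sup_y\sum_e\varepsilon_ey_e\Big).$$
Together with symmetrization, it gives, conditionally on the locations and for $0<t\le1$,
$$\mathbb Ee^{tW_a}\le\mathbb E\exp\Big(2t\sup_{\|v\|_1\le1}\sum_{ij}\varepsilon_{ij}\xi_{ij}\langle b_{ij}^a,v_i-v_j\rangle\Big)\le6|S|\,e^{|S|p(\cosh2t-1)}\le6n\,e^{CDt^2}.$$
The second inequality holds because the supremum is attained at one of the $6|S|$ signed coordinate vectors. Taking $t$ to be a small constant shows that w.h.p. $W_1,W_2\le c_1D/4$.

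The quantity $\sum_a|\langle b_{ij}^a,v_i-v_j\rangle|$ lies between $\eta_{ij}(v)$ and $\sqrt2\,\eta_{ij}(v)$. Hence (20) implies $\sqrt2\sum_{ij}\xi_{ij}\eta_{ij}(v)\ge c_1D\|v\|_1/2$. Since $\eta_{ij}(v)=\eta_{ij}(u)$, this proves (19).

### 4.2 Propagation

Let $S$ and $S'$ be linked cells. The ball of $S$ meets $\Omega$ in a set of volume at least $r^3/C$. At least half of this set is at distance at least $r/C$ from any given line. Lemma 1(i), applied entrywise, therefore shows that w.h.p.
$$\sum_{j\in S:\ ij\in E_\lambda}P_{z_{ij}}^\perp\succeq\frac DCI\qquad\text{for all }i\in S'.$$
For any $v$ and $i\in S'$ it follows that $|v_i|\le\frac CD\sum_j|P_{z_{ij}}^\perp v_i|\le\frac CD\sum_j(\eta_{ij}(v)+|v_j|)$, with the same range of $j$. The degree bound then gives
$$\sum_{i\in S'}|v_i|\le\frac CD\sum_{i\in S',\,j\in S,\,ij\in E_\lambda}\eta_{ij}(v)+C\sum_{j\in S}|v_j|.\tag{21}$$

Let $y$ belong to an $r$-net of $\overline\Omega$, and put $o=y+10r\,\mathbf n(y)$. For small $r$ we have $B(o,3r)\subset\Omega$. Moreover, the segment from any point of $\overline\Omega\cap B(y,6r)$ to $o$ lies in $\overline\Omega$. This is clear away from the boundary, and near the boundary $d$ increases along the segment.

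Place three pairwise linked cells with one center at $o$, and take $T$ from (19). Cover $\overline\Omega\cap B(y,6r)$ by at most $C$ cells centered in this set. From each center, walk toward $o$ in steps of length $s_0r$ until the remaining distance is at most $s_0r$. Two more steps of that length reach $o$.

Each covering cell is thus joined to the cell at $o$ by at most $C$ links. Applying (21) along these chains to $v_i=u_i-T(x_i)$ proves property 2 with radius $6r$ at the net points. This implies property 2 with radius $5r$ at every point. ∎

## 5 Proof of Theorem 6

Since $\psi_{c_0}(x,\cdot)$ is strictly increasing, $F_x$ is not identically zero. So $\Lambda_{\rm surf}=\infty$ if $c_0\le1$, and our assumption implies $c_0>1$.

In polar coordinates, the integrands that define $k_\lambda$ and the inner integral in (2) increase with $|z|$. Therefore
$$\text{replacing }\lambda\text{ by }\lambda'\in(\lambda,1)\text{ retains at least the fraction }\tfrac{1-\lambda'}{1-\lambda}\text{ of the right sides of (2) and (3).}\tag{22}$$
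We can thus fix $\lambda\in(1/c_0,1)$ such that (2) and (3) hold with a constant $\theta_0<1$. Fix $\theta_0<\theta_1<\theta<1$. We write $Z=Z_\lambda$, $k=k_\lambda$, $\Pi=\Pi_{c_0}$ and $\omega=\rho^2(1-q)$.

### 5.1 The Boundary Layer

For $x\in\partial\Omega$, the formula for $F_x$ gives $\int_0^\infty F_x=-\Pi(x)/(2\rho(x)^2)$. Define
$$\beta(x)=\frac{\int_0^\infty F_x}{(1-q(x))\int_0^\infty tk(t)\,dt}=-\frac{\Pi(x)}{\omega(x)\int_{\mathbb R}|t|k(t)\,dt}.\tag{23}$$
Testing (3) with $f=\mathbf 1_{(0,1)}$ shows that $|\beta|\le\theta_0$.

**Lemma 5.** *There are $H<\infty$ and antisymmetric measurable functions $\Theta_x:(0,\infty)^2\to[-\theta_1,\theta_1]$, $x\in\partial\Omega$, with the following properties. They are Lipschitz in $x$ in the supremum norm. They equal $\beta(x)\operatorname{sgn}(h-h')$ when $\max(h,h')>H$. For $h$ outside a null set that does not depend on $x$,*
$$F_x(h)+(1-q(x))\int_0^\infty\Theta_x(h,h')k(h-h')\,dh'=0.\tag{24}$$

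*Proof.* Both $G=F_x/(1-q(x))$ and $\beta(x)$ are affine functions of $q(x)/(1-q(x))$. It is enough to treat two points at which $q|_{\partial\Omega}$ is smallest and largest, and to take convex combinations. So fix $x$.

The function $G^\circ(h)=G(h)-\beta\int_h^\infty k$ is supported in $[0,1]$ and has integral zero. Let $H$ be an even integer. For $f\in L^1(0,H)$ put
$$\mathcal R(f)=\frac12\iint_{(0,H)^2}k(h-h')|f(h)-f(h')|,$$
$$\mathcal L(f)=\frac\beta2\iint_{(0,H)^2}k(h-h')\operatorname{sgn}(h-h')\big(f(h)-f(h')\big)-\int G^\circ f.$$
Neither functional changes when a constant is added to $f$. We have $|\mathcal L(f)|\le\theta_0\mathcal R(f)$ in two cases.

- If $f$ vanishes on $(0,1)$, this follows from $|\beta|\le\theta_0$.
- If $f$ vanishes on $(H-1,H)$, then $\mathcal L(f)=-\int Gf$, because $\int_0^\infty\operatorname{sgn}(h-h')k(h-h')\,dh'=-\int_h^\infty k$. The bound is then (3) for the extension of $f$ by zero.

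For general $f$, one of the intervals $(t-1,t+1)$, $t=1,3,\dots,H-1$, has internal contribution at most $2\mathcal R(f)/H$ to $\mathcal R(f)$. The kernel $k$ is bounded below on $[-\frac12,\frac12]$. Comparing averages over consecutive subintervals of length $\frac14$ gives a constant $b$ with $\int_{t-1}^{t+1}|f-b|\le C\mathcal R(f)/H$.

Split $f-b$ into $f_L=(f-b)\mathbf 1_{(0,t)}$ and $f_R=(f-b)\mathbf 1_{(t,H)}$. Since $k$ is supported in $[-1,1]$,
$$|\mathcal L(f)|\le\theta_0\big(\mathcal R(f_L)+\mathcal R(f_R)\big)\le\theta_0(1+C/H)\mathcal R(f)\le\theta_1\mathcal R(f)$$
for large $H$. By the Hahn–Banach theorem, $\mathcal L(f)=\frac12\iint_{(0,H)^2}k\,\Theta\,(f(h)-f(h'))$ for some $\Theta$ with $|\Theta|\le\theta_1$. We may take $\Theta$ antisymmetric. This identity says that
$$\int_0^H\big(\Theta(h,h')-\beta\operatorname{sgn}(h-h')\big)k(h-h')\,dh'=-G^\circ(h)\quad\text{for a.e. }h\in(0,H).$$
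Extending $\Theta$ by $\beta\operatorname{sgn}(h-h')$ gives (24). ∎

### 5.2 The Interior

Fix a collar $\{0\le d\le d_0\}$ on which the nearest boundary point $\bar x$ depends smoothly on $x$. On the collar, set $\beta(x)=\beta(\bar x)$, $\Theta_x=\Theta_{\bar x}$ and
$$b(x,z)=\frac{P_z^\perp\nu(x)}{|P_z^\perp\nu(x)|},\qquad\tau^\partial(x,z)=\beta(x)\operatorname{sgn}\langle z,\nu(x)\rangle\,b(x,z).$$
By axial symmetry, the integral of $b(x,\cdot)$ over the slice $Z\cap\{\langle z,\nu\rangle=t\}$ is $k(t)\nu$. We also have
$$|b(x,z)-b(y,z)|\le\frac{C|x-y|}{|P_z^\perp\nu(x)|},\qquad\int_Z\frac{dz}{|P_z^\perp\nu(x)|}\le C.\tag{25}$$

For a field $\tau(x,z)\perp z$, the matrix $\mathcal S[\tau](x)=\omega(x)\int_Z\tau(x,z)\otimes z\,dz$ is trace-free. By (25), the field $\Sigma^\partial=\Pi I+\mathcal S[\tau^\partial]$ is Lipschitz on the collar. By (23), $\Sigma^\partial\nu=0$ on $\partial\Omega$.

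**Lemma 6.** *For every $\epsilon>0$ there are a smooth $\chi:\overline\Omega\to[0,1]$ and a field $\tau^1(x,z)\perp z$ such that:*

- *$\chi$ is supported in $\{d\le d_0/2\}$, and $\chi=1$ and $\tau^1=0$ near $\partial\Omega$;*
- *$\tau^1$ is odd in $z$ and Lipschitz in $x$ uniformly in $z$, and $\theta_1\chi+|\tau^1|\le\theta$;*
- *$\Sigma=\Pi I+\mathcal S[\chi\tau^\partial+\tau^1]$ satisfies (6) with $\epsilon/2$ in place of $\epsilon$.*

*Proof.* Apply the Hahn–Banach theorem to (2) in the space $L^1(\Omega\times Z,\omega\,dx\,dz)$. It gives a measurable $\tau^0$ with $|\tau^0|\le\theta_0$ such that $\Sigma^0=\Pi I+\mathcal S[\tau^0]$ satisfies $\int_\Omega\Sigma^0:\nabla\varphi=0$ for all $\varphi\in C^\infty(\overline\Omega;\mathbb R^3)$. We may take $\tau^0$ odd in $z$ and orthogonal to $z$.

*Step 1: replacing $\tau^0$ near the boundary.* On the collar, $\Xi=\Sigma^0-\Sigma^\partial$ is bounded and trace-free. If $\phi\in C^\infty(\overline\Omega;\mathbb R^3)$ is supported in $\{d\le d_0/2\}$, an integration by parts gives
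$$\Big|\int\Xi:\nabla\phi\Big|=\Big|\int\Sigma^\partial:\nabla\phi\Big|\le C\int|\phi|.\tag{26}$$
For small $s$, let $\chi_s$ be a smooth cutoff that equals $1$ on $\{d\le s\}$ and $0$ on $\{d\ge2s\}$, with $|\nabla\chi_s|\le C/s$. Let $O_s=\{s/10\le d\le3s\}$. Given $\varphi$, put $v=\varphi-\varphi_{s/10}$. Then
$$\int\chi_s\Xi:\nabla\varphi=\int\chi_s\Xi:\nabla^\circ\varphi_{s/10}+\int\Xi:\nabla(\chi_sv)-\int\Xi:(v\otimes\nabla\chi_s).$$
By (11) and (12), the first term is at most $C\int_{O_s}|\nabla^\circ\varphi|$ in absolute value. By (26) and (13), the second is at most $Cs\|\varphi\|_*$. The third is at most
$$\frac Cs\int_0^{s/10}\int_{\{s\le d\le2s\}}M_\ell\,dx\,d\ell\le C\int_{O_s}|\nabla^\circ\varphi|.$$

Let $\chi$ be the average of $\chi_s$ over $s=100^{-j}\min(d_0,\ell_0)$, $j=1,\dots,j_0$. The corresponding sets $O_s$ are disjoint, so $|\int\chi\Xi:\nabla\varphi|\le(C/j_0)\|\varphi\|_*$. For large $j_0$, the field
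$$\Sigma^0-\chi\Xi=\Pi I+\mathcal S[\chi\tau^\partial]+R,\qquad R=(1-\chi)(\Sigma^0-\Pi I),$$
therefore satisfies (6) with $\epsilon/4$.

*Step 2: smoothing.* The field $R$ has compact support in $\Omega$. Its distributional divergence is bounded, because $\operatorname{div}\Sigma^0=0$. Let $\zeta_t=t^{-3}\zeta(\cdot/t)$, and define, with convolution in $x$,
$$\tau^1=\omega^{-1}\,\zeta_t*\big(\omega(1-\chi)\tau^0\big).$$
Then $\mathcal S[\tau^1]=\zeta_t*R$, and $|\tau^1|\le\theta_0(1-\chi)+o(1)$ uniformly as $t\to0$. The first two properties thus hold for small $t$.

The fields $e_t=\operatorname{div}(\zeta_t*R-R)$ are uniformly bounded and tend to zero in $L^1$. Writing $\varphi=(\varphi-\varphi_\ell)+\varphi_\ell$ and using Lemma 3, we get
$$\Big|\int(\zeta_t*R-R):\nabla\varphi\Big|=\Big|\int\langle e_t,\varphi\rangle\Big|\le C\big(\ell\|e_t\|_{L^\infty}+\ell^{-3}\|e_t\|_{L^1}\big)\|\varphi\|_*.$$
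Choosing first $\ell$ and then $t$ small makes the coefficient at most $\epsilon/4$. ∎

### 5.3 The Stress on the Graph

For $x,y\in\Omega$ with $z=(x-y)/r\in Z$, put
$$\tau(x,y)=\chi(x)\,\Theta_x\big(d(x)/r,d(y)/r\big)\,b(x,z)+\tau^1(x,z).$$
On $E_\lambda$ define $\tau_{ij}=\frac12(\tau(x_i,x_j)-\tau(x_j,x_i))$. Then $\tau_{ij}\perp z_{ij}$ and $|\tau_{ij}|\le\theta$.

Fix $c\in\Gamma$ with $|c-c_0|\le w\le c_0/2$. We verify Definition 2.2 for $\sigma=s(c)+\tau$ and the field $\Sigma_c=\Sigma+(\Pi_c-\Pi)I$. The function $\Pi_c$ is a combination of $\rho^2q$ and $\rho^2(1-q)$ whose coefficients are continuous in $c$. So Lemmas 4 and 6 give (6) for small $w$.

For $|z|\le1$ and $y=x-rz$, let
$$\bar\sigma(x,z)=\rho(y)\mathbf 1_\Omega(y)\,\mathbb E[\sigma_{ij}\mid x_i=x,\ x_j=y,\ ij\in E].$$
Then $\mathbb E[\sum_j\sigma_{ij}\mid x_i=x]=(1-\frac1n)D\int\bar\sigma(x,z)\,dz$. The analogous formula holds for $\sigma_{ij}\otimes z_{ij}$.

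**Case 1: $d(x)>(H+1)r$.** In the collar, the factor $\Theta_x$ now equals $\beta(x)\operatorname{sgn}(d(x)-d(y))$. This sign agrees with $\operatorname{sgn}\langle z,\nu(x)\rangle$ outside a set of $z$ of measure $O(r)$. By (4), (25) and the Lipschitz properties,
$$\bar\sigma(x,z)=\rho(x)\Big[\psi_c(x,|z|)\hat z+(1-q(x))\mathbf 1_Z(z)\big(\chi\tau^\partial+\tau^1\big)(x,z)\Big]+O(r)\quad\text{in }L^1(dz).$$
The implied constant depends on $\epsilon$ but not on $\delta$. The bracket is odd in $z$. Hence
$$\int\bar\sigma(x,z)\,dz=O(r),\qquad\rho(x)\int\bar\sigma(x,z)\otimes z\,dz=\Sigma_c(x)+O(r).\tag{27}$$

**Case 2: $d(x)=rh$ with $h\le H+1$.** For small $r$, we have $\chi=1$ and $\tau^1=0$ at both $x$ and $y$. Uniformly in $x$, as $r,w\to0$,
$$\bar\sigma(x,z)=\rho(x)\mathbf 1\{d(y)>0\}\Big[\psi_{c_0}(\bar x,|z|)\hat z+(1-q(\bar x))\,\Theta_{\bar x}\big(h,d(y)/r\big)\mathbf 1_Z(z)b(x,z)\Big]+o(1)\quad\text{in }L^1(dz).$$
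With $\nu=\nu(x)$, change variables to $z'=z+(h-d(y)/r-\langle z,\nu\rangle)\nu$. This map is $O(r)$-close to the identity in $C^1$, and $d(y)/r=h-\langle z',\nu\rangle$ holds exactly. So no regularity of $\Theta$ in the depth variables is needed.

Up to a rotation, the factors $\psi_{c_0}\hat z\,\mathbf 1\{|z|\le1\}$ and $\mathbf 1_Zb$ are combinations of fixed bounded functions that are continuous almost everywhere. Evaluating them at $z'$ instead of $z$ costs $o(1)$. Integrating over slices orthogonal to $\nu$ and applying (24), we obtain for almost every $h$
$$\int\bar\sigma(x,z)\,dz=\rho(x)\Big[F_{\bar x}(h)+(1-q(\bar x))\int_0^\infty\Theta_{\bar x}(h,h')k(h-h')\,dh'\Big]\nu+o(1)=o(1).$$

In both cases, the conditional mean of $\sum_j\sigma_{ij}$ almost surely has size at most $\delta D/2$ once $r$ and $w$ are small. Lemma 1(i) gives (7).

Finally, let $Q$ be a grid cube of side $\ell\in[r,1]$. Its part in $\{0<d\le(H+1)r\}$ has volume at most $Cr\ell^2$. By (27), the mean of the first term in (8) is within $Cr\ell^2$ of $\int_{Q\cap\Omega}\Sigma_c$. By Lemma 1(ii) with $v=27\ell^3$, its deviation from the mean is w.h.p. at most $C(r\ell)^{3/2}\le Cr\ell^2$. This proves (8) with $A$ independent of $\delta$. A union bound over the $O(n)$ cubes that meet $\Omega$ and the $O(n^{10})$ values of $c$ completes the proof. ∎

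## 6 Proofs of Theorems 2 and 3

We first record the properties of $g$. The variable $\mu=\langle e,\gamma\rangle$ is uniform on $[-1,1]$. While $a\mu\le1$, the distance in the definition of $g$ equals $|ae-\gamma|$, whose derivative in $a$ is strictly increasing. Beyond $a=1/\mu$, the derivative of the distance stays at the value $\sqrt{1-\mu^2}$ that it has reached. So $g$ is continuous and strictly increasing, and $g(a)\le\frac d{da}\mathbb E|ae-\gamma|$, with equality for $a\le1$.

The last expectation is $1+a^2/3$ for $a\le1$ and $a+1/(3a)$ for $a\ge1$. Since $1-1/(3a^2)\le2a/3$,
$$g(a)=\frac{2a}3\ \text{ for }a\le1,\qquad\frac23\le g(a)\le\min\Big(1,\frac{2a}3\Big)\ \text{ for }a\ge1.\tag{28}$$

### 6.1 Proof of Theorem 2

Let $q$ be constant. Then $\Pi_c$ is a multiple of $\rho^2$, so $\Pi_{c_0}\equiv0$ and $\Lambda_{\rm vol}=0$. Put $J(c)=\int_0^cg(a)a^3\,da$, so that $J(1)=2/15$. The equation for $c=c_0$ reads
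$$4qJ(c)=(1-q)\min(c,1)^4.$$
If $q\ge15/23$, then $c\le1$ and $\Lambda=\infty$. Otherwise $c>1$ and $q=1/(1+4J(c))$, which is strictly decreasing in $c$.

By the layer-cake formula, it suffices to test (3) on indicators of sets $S\subset(0,\infty)$ of finite positive measure. Multiplying all lengths by $c$, we find that
$$\Lambda=\Lambda(c):=\sup_S\frac{|\int_SG_c|}{\int_1^c\operatorname{cut}_a(S)\,da},\tag{29}$$
where
$$\operatorname{cut}_a(S)=\int_S\int_{(0,\infty)\setminus S}\sqrt{(a^2-(h-h')^2)_+}\,dh'\,dh,$$
$$G_c(h)=\frac12\int_0^1(a^2-h^2)_+\,da-\frac{W_c(h)}8,\qquad W_c(h)=\frac1{J(c)}\int_0^cg(a)(a^2-h^2)_+\,da.$$
Neither $\Omega$ nor $\rho$ appears in (29). The function $G_c$ is supported in $[0,c]$ and has integral zero.

**Lemma 7.** *For $0\le x\le|S|$ we have $\operatorname{cut}_a(S)\ge x(\pi a^2/4-ax/2)$. Consequently, if $\int G=0$, $|G|\le b$ and $\int|G|\le2bx_0$ with $x_0\le a$, then*
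$$a^2\Big(\frac\pi4-\frac{x_0}{2a}\Big)\Big|\int_SG\Big|\le b\operatorname{cut}_a(S).$$

*Proof.* For $h\in S$ let $y(h)=|S\cap(h,\infty)|$. The kernel is at most $a$ and has integral $\pi a^2/4$ over $h'>h$. So the inner integral in $\operatorname{cut}_a(S)$ is at least $\pi a^2/4-ay(h)$. The map $y$ carries Lebesgue measure on $S$ to Lebesgue measure on $(0,|S|)$, and integration over $\{y\le x\}$ gives the first claim. For the second, take $x=\min(|S|,x_0)$ and note that $|\int_SG|\le bx$. ∎

We now show that $\Lambda(c)$ crosses the level one only once. For $y=h/c\le1$,
$$\partial_cG_c(h)=\frac{g(c)c^2}{8J(c)}\big(cW_c(h)-(1-y^2)\big).$$
Let $J_2=\int_0^cg(a)a^2\,da$. Chebyshev's inequality for increasing functions, with the measure $a^2da$ on $[0,c]$, gives
$$J(c)\ge\tfrac34cJ_2,\qquad\int_0^cg(a)(a^2-h^2)_+\,da\ge J_2(1-3y^2+2y^3).$$
We also have $J(c)\le cJ_2$ and $(a^2-h^2)_+\le a^2(1-y^2)$. Therefore
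$$1-3y^2+2y^3\le cW_c(h)\le\tfrac43(1-y^2),$$
and so $|cW_c(h)-(1-y^2)|\le1/3$. Since $g\le1$ and $J(c)\ge2/15$, we get $|\partial_cG_c|\le5c^2/16$. Lemma 7 with $a=c$ and $x_0=c/2$ yields
$$\Big|\int_S\partial_cG_c\Big|\le\frac58\operatorname{cut}_c(S).$$

Suppose that $\Lambda(c)\le1$ and $c'>c$. Integrate the last inequality from $c$ to $c'$, and use that $\operatorname{cut}_a(S)$ increases with $a$. This gives
$$\Lambda(c')\le1-\frac38\cdot\frac{c'-c}{c'-1}<1.$$
Let $\bar c=\inf\{c>1:\Lambda(c)\le1\}$. Then $\Lambda(c)>1$ for $c<\bar c$, and $\Lambda(c)<1$ for $c>\bar c$. The threshold is
$$q^*=\frac1{1+4J(\bar c)}.$$
Appendix B shows that $1.016\le\bar c\le1.022$ and $0.627<q^*<0.635$.

Finally, let $q$ tend in Lipschitz norm to a constant rate below $q^*$. Then $c_0$ converges to the scale of that rate, and $\|\Pi_{c_0}\|_{\rm Lip}\to0$.

Since $\int\Pi_{c_0}=0$, the left side of (2) is unchanged when a homothety is subtracted from $\varphi$. By Lemma 4 and (13), it is at most $o(1)\|\nabla^\circ\varphi\|_{L^1}$. The inner integral in (2) is a norm of $\nabla^\circ\varphi(x)$, so $\Lambda_{\rm vol}\to0$.

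The functions $F_x/(1-q(x))$ are supported in $[0,1]$ and converge uniformly. By Lemma 7, the double integral in (3) for $f=\mathbf 1_S$ is at least $\min(|S|,1)/C$. Together with (22), this shows that $\limsup\Lambda_{\rm surf}$ is at most the value for the constant rate, which is less than one. ∎

### 6.2 Proof of Theorem 3

We use Ornstein's non-inequality [11] in the vector-valued form of Kirchheim and Kristensen [7]:

*Let $A_1,A_2$ be linear maps from $\mathbb R^{3\times3}$ to Euclidean spaces. If $\|A_2\nabla\varphi\|_{L^1}\le C\|A_1\nabla\varphi\|_{L^1}$ for all $\varphi\in C_c^\infty(\mathbb R^3;\mathbb R^3)$, then $\ker A_1\subset\ker A_2$.*

The identity matrix has zero trace-free part and nonzero trace. After a translation and a dilation, we thus obtain for every $R>0$ a field $\varphi\in C_c^\infty(\Omega;\mathbb R^3)$ with
$$\|\operatorname{div}\varphi\|_{L^1}>R\,\|\nabla^\circ\varphi\|_{L^1}.$$
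Approximate the sign of $\operatorname{div}\varphi$ by a smooth function and subtract its mean. Since $\int\operatorname{div}\varphi=0$, this gives a smooth $\phi$ with
$$|\phi|\le2,\qquad\int_\Omega\phi=0,\qquad\int_\Omega\phi\operatorname{div}\varphi\ge\tfrac12\|\operatorname{div}\varphi\|_{L^1}.$$

Fix $t>0$, independent of $R$, with $2t/\min\rho^2<\min(\epsilon,q_0,1-q_0)$. Let $q=q_0+t\phi/\rho^2$, and let $c_0$ be the scale of the constant rate $q_0$. Since $\psi_c$ is affine in $q$, the rate $q$ has
$$\Pi_{c_0}=bt\phi,\qquad b=\frac13\int_{|z|\le1}\big(g(c_0|z|)+\mathbf 1\{c_0|z|<1\}\big)|z|\,dz>0.$$
This function has integral zero, so $c_0$ is also the scale of $q$. The integral on the right of (2) is at most $C\|\nabla^\circ\varphi\|_{L^1}$, where $C$ depends only on $\rho$. Hence $\Lambda_{\rm vol}\ge btR/(2C)$, which exceeds one for large $R$. ∎

## Appendix A. Concentration and the Oracle Scale

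We use the Bernstein–Freedman inequality [3]. A martingale with increments bounded by $b$ and total conditional variance at most $V$ deviates by more than $t$ with probability at most $2\exp(-t^2/(2V+2bt))$.

**Proof of Lemma 1.** Given $x_i$, the variables $X_{ij}$, $j\ne i$, are independent and bounded, and each is nonzero with probability at most $Cpr^3$. This gives (i).

For (ii), let $W$ be the given set. W.h.p. it contains at most $Cnv$ cameras, and every ball of radius $r$ contains at most $Cm$. Given such locations, the variables $X_{ij}+X_{ji}$, $i<j$, are independent with total variance at most $CnvD$. Their sum deviates from its conditional mean by more than $\frac13nD\sqrt{vr^3}$ with probability at most $2e^{-mD/C}$.

The conditional mean is $p\sum_{i<j}K(x_i,x_j)$. The kernel $K$ is bounded and symmetric, and it vanishes unless $x,y\in W$ and $|x-y|\le r$. With $\bar K(x)=\int K(x,y)\rho(y)\,dy$,
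$$\sum_{i<j}K(x_i,x_j)=\sum_j\sum_{i<j}\big(K(x_i,x_j)-\bar K(x_i)\big)+\sum_i(n-i)\bar K(x_i).$$
The first term is a martingale in $j$. Stop it when some ball of radius $r$ contains more than $Cm$ of the revealed points, which w.h.p. never happens. Before stopping, $|\sum_{i<j}K(x_i,x_j)|\le Cm\mathbf 1_W(x_j)$. So the increments are at most $Cm$, and the total conditional variance is at most $Cnm^2v$.

The second term has independent summands with the same bounds. Each of the two terms deviates from its mean by more than $\frac13nm\sqrt{vr^3}$ with probability at most $2e^{-m/C}$, apart from the stopping event. Since $m\ge D$, this proves (ii). ∎

**Proof of Lemma 2.** For fixed $c$, the number $\sum_{ij\in E}\langle s_{ij}(c),z_{ij}\rangle$ is a subgradient of the oracle objective. By (4) and Lemma 1(ii), w.h.p. it equals
$$\frac{nD}2\Big(3\int_\Omega\Pi_c+O(r)\Big).$$
It is thus at most $-nD/C$ at $c_0-w/2$ and at least $nD/C$ at $c_0+w/2$. Changing at most $\kappa nD/2$ directions changes these subgradients by at most $\kappa nD$. For small $\kappa$ their signs are preserved, and convexity gives (i).

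For two distinct pairs, the probability that both are edges and that $\big||z_{ij}|-|z_{kl}|\big|\le Cn^{-10}$ is $O(n^{-10})$. A uniform direction satisfies $|P_{z_{ij}}^\perp\gamma_{ij}|<n^{-4}$ with probability $O(n^{-8})$. With probability $1-O(n^{-6})$, the first event occurs for no two pairs and the second for no bad edge. This proves the first claim of (ii), and on the other good edges $s_{ij}(c)=s_{ij}(c^*)$.

On a bad edge, $\nabla f_{ij}(w)$ is the normalization of $w-\operatorname{proj}(w)$, where $\operatorname{proj}$ is the nearest point map onto the ray. The map $w\mapsto w-\operatorname{proj}(w)$ is 1-Lipschitz, and $f_{ij}(cz_{ij})\ge c|z_{ij}|n^{-4}$. Hence, for large $n$,
$$|s_{ij}(c^*)-s_{ij}(c)|\le\frac{2|c-c^*|\,|z_{ij}|}{f_{ij}(cz_{ij})}\le Cn^{-6}\le n^{-2}.\qquad∎$$

## Appendix B. Bounds on $q^*$

By (28), for $c\ge1$,
$$\frac2{15}+\frac{c^4-1}6\le J(c)\le\frac{2c^5}{15}.\tag{30}$$
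Put $y=(1-h^2)_+$. Direct integration gives $W_1=\frac54y^2$ and
$$G_1(h)=\tfrac1{96}(1-h)^2(1-3h)(1+5h)\qquad\text{for }0\le h\le1.$$
Thus $|G_1|\le1/96$ and $\int|G_1|=\frac2{96}\cdot\frac{16}{81}$. So Lemma 7 applies to $G_1$ with $b=1/96$ and $x_0=1/5$.

Let $\mu=1-2/(15J(c))$. Then $W_c=(1-\mu)W_1+\mu W'$, where $W'$ is an average of $(a^2-h^2)_+/a^3$ over $a\in[1,c]$. Since $y/c\le W'\le y+c^2-1$,
$$G_c-G_1=\frac\mu8(W_1-W'),\qquad-\frac15-(c^2-1)\le W_1-W'\le\frac54-\frac1c.$$
We also have $(W_1-W')(0)\ge1/4$.

**Upper bound on $\bar c$.** Let $c=1.022$. Then $\mu\le1-c^{-5}\le0.1031$ and $|W_1-W'|\le0.272$. Apply Lemma 7 to $G_1$, and to $G_c-G_1$ with $x_0=c/2$. Integrating over $a\in[1,c]$ gives
$$\Lambda(c)\le\frac3{c^3-1}\left(\frac{1/96}{\pi/4-0.1}+\frac{0.1031\cdot0.272/8}{\pi/4-0.256}\right)<0.98.$$

**Lower bound on $\bar c$.** Let $c=1.016$. By (30), $\mu\ge0.0757$, so $G_c(0)\ge1/96+\mu/32>0.01278$. Taking $S=(0,x)$ in (29) and letting $x\to0$ gives
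$$\Lambda(c)\ge\frac{G_c(0)}{\pi(c^3-1)/12}>\frac{0.01278}{0.01277}>1.$$

Hence $1.016\le\bar c\le1.022$. By (30), $0.1442\le J(\bar c)\le0.1487$, and therefore $0.627<q^*<0.635$. ∎
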